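# Decentralized Federated Learning Over Unknown Erasure Channels: The Exact Error Floor and the Optimal Rate of Linear Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much channel knowledge decentralized federated learning (D-FL) needs when lost packets are replaced by zeros and models are combined with preset coefficients. We first derive the exact error floor of all such linear protocols, for any compact set of possible channels. The floor vanishes if and only if no two possible channel matrices are diagonally similar. In particular, on reciprocal links with unknown loss rates and at least three devices, a time-varying consensus matrix suffices to stop the accumulation of communication errors. We then show that, even with known loss rates, the worst-case mean-square error after $J$ local aggregations is at least $(1-o(1))R/J$. Here $R$ is an effective resistance in the network whose resistors are the odds of packet loss. On reciprocal links, a protocol that knows none of the loss rates attains this bound, including the constant, with two numbers per model entry in each packet.

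## I. Introduction

In decentralized federated learning (D-FL), devices alternate local training with local aggregations, in which they combine the models of their neighbors. Over wireless links, parts of these models are lost. Li *et al.* [1] studied the linear treatment of such losses: a lost packet counts as zero, and the aggregation coefficients are set beforehand. When the loss rates are unknown, they found that errors accumulate and that the number $J$ of local aggregations has a finite optimum. When the rates are known, they rescale the coefficients to remove the bias, and their numerical results improve with $J$.

This leaves open whether the gap between the two cases comes from the lack of channel knowledge or from the particular consensus matrices. *What must a linear aggregation protocol know about the channel, and how accurate can it be after $J$ aggregations?*

The difficulty is that a protocol with preset coefficients cannot count its losses or divide by a received pilot. The mean weight that one device gives to another is a polynomial in the unknown delivery probabilities. This polynomial must be nearly constant, and each transmission spent on flattening it adds noise.

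This paper answers both parts of the question. Its contributions are listed below.

- We find the exact error floor for every compact set of possible channels (Theorem 1). For $N\ge3$ devices, a zero floor is reached by the recursion of [1] with time-varying signed coefficients and no extra memory.
- We give an explicit echo protocol for unknown reciprocal links, with a finite-$J$ error bound (Proposition 2).
- We prove an effective-resistance lower bound for all linear protocols, whatever their memory, packet length and channel knowledge (Theorem 2).
- We attain this bound asymptotically on reciprocal links without knowing the loss rates (Theorem 3). Two numbers per packet suffice for all inputs. One broadcast number suffices when the local models agree, which is the worst case of the bound.

Section II reviews earlier work, and Section III sets up the model. Section IV derives the floor, and Section V the optimal rate. Section VI evaluates examples, and Section VII concludes.

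*Notation:* Transposition is written $(\cdot)^\dagger$, and the entrywise product $\circ$. The all-one vector is $\mathbf 1$, and $\mathbf E_{nm}$ is the matrix whose only nonzero entry is a one in position $(n,m)$. The space of continuous functions on $\mathcal T$, with the uniform norm, is $C(\mathcal T)$.

## II. Related Work

Many schemes change their coefficients according to which packets arrived. Examples are weight renormalization [2], [3], filling with the receiver's own model [3], [4], and running sums [5]. They lie outside the class of [1] and of this paper, and some converge geometrically. Our lower bounds therefore measure the price of preset coefficients.

For unbiased noisy links, decreasing step sizes give convergent iterations [6], with an error of order $1/J$ governed by the spectral gap [7]. On erasure links, the usual way to obtain unbiasedness is to divide by the known delivery probabilities. Reciprocity has been used to dispense with channel knowledge in over-the-air consensus [8], [9]. There, receivers measure the sum of their incoming gains and multiply or divide by it, which a linear protocol cannot do. To our knowledge, neither the exact floor nor the optimal constant for linear protocols has been determined.

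Several of our tools have precedents. Effective resistance governs estimation from relative measurements [10] and second moments in percolation [11]. Polynomial compensation of unknown parameters is the basis of ensemble control [12], and echoes have been used for channel training [13]. Lemma 2 combines the cycle criterion for diagonal similarity [14] with a localization argument of Bishop–Machado type [15]. Lemma 3 uses the commutator construction of Ben-Or and Cleve [16]. Lemma 5 allocates slots as in multilevel Monte Carlo [17].

## III. System Model and Assumptions

### A. D-FL Model

The devices are the $N\ge2$ vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. They minimize $F=\sum_np_nF_n$, where $p_n>0$ and $\sum_np_n=1$. A round consists of local training followed by $J$ local aggregations, also called slots.

As in [1], model entries are aggregated separately. We follow one entry, whose value at device $n$ after training is $x_n$. The target is $\bar x=\sum_mp_mx_m$.

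### B. Communication Model

Let $\mathcal A$ contain the two directed links of every edge. A *channel* is a vector $\mathbf T=(t_a)\in(0,1]^{\mathcal A}$ of delivery probabilities. It is *reciprocal* if $t_{u\to v}=t_{v\to u}$ on every edge, as in the experiments of [1]. The odds of loss on link $a$ are $s_a=(1-t_a)/t_a$.

**Assumption 1.** The packet sent over link $a$ in slot $j$ arrives multiplied by $e_{a,j}\sim\mathrm{Bernoulli}(t_a)$. These variables are independent, also across the two directions of an edge. The designer knows $\mathcal G$ and $\mathbf p$.

**Definition 1.** In a *linear protocol*, each packet contains finitely many numbers. Each number sent by device $n$, and its final output $w_n$, is a linear combination of $x_n$ and the numbers it received earlier. The coefficients are real and fixed in advance. The protocol is *broadcast* if each device sends one number per slot, the same to all its neighbors. It is *memoryless* if $w_{n,0}=x_n$, $w_n=w_{n,J}$, and

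$$
w_{n,j}=c_{nn,j}\,w_{n,j-1}+\sum_{m:\,(m\to n)\in\mathcal A}c_{nm,j}\,e_{m\to n,j}\,w_{m,j-1}. \tag{1}
$$

We write $w_n=\sum_mZ_{nm}x_m$ and $A_{nm}(\mathbf T)=\mathbb EZ_{nm}$. The mean-square error is $\mathrm{MSE}_n(\mathbf x,\mathbf T)=\mathbb E(w_n-\bar x)^2$.

Both designs of [1] are memoryless. They use a constant consensus matrix after scaling $x_n$ by $Np_n$, and this scaling can be absorbed into the first slot. The channel-aware design takes $c_{nm}=\alpha/t_{m\to n}$, so that its mean matrix has unit row and column sums and powers tending to $\mathbf 1\mathbf 1^\dagger/N$. Even this design eventually deteriorates.

**Proposition 1.** *The channel-aware design of [1] satisfies*

$$
\liminf_{J\to\infty}\frac1{JN}\sum_n\mathrm{MSE}_n\ \ge\ \frac{\alpha^2\bar x^2}{N^2}\sum_as_a .
$$

*Proof.* After the scaling, $S_j=\frac1N\sum_nw_{n,j}$ is a martingale starting at $\bar x$. Its increments are $\frac\alpha N\sum_{a=(u\to v)}(e_{a,j}/t_a-1)w_{u,j-1}$, with second moments $\frac{\alpha^2}{N^2}\sum_as_a\mathbb Ew_{u,j-1}^2$. Moreover, $\mathbb Ew_{u,j}^2\ge(\mathbb Ew_{u,j})^2\to\bar x^2$. The claim follows from $\frac1N\sum_n\mathrm{MSE}_n\ge\mathbb E(S_J-\bar x)^2$. ∎

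## IV. Convergence Analysis of D-FL Under Unknown Channels

Suppose the designer knows only that $\mathbf T$ lies in a nonempty compact set $\mathcal T\subset(0,1]^{\mathcal A}$.

**Definition 2.** The relative error of the weight that device $n$ gives to device $m$ is

$$
\Delta_{nm}=\sup_{\mathbf T\in\mathcal T}\big(\mathbb E(Z_{nm}/p_m-1)^2\big)^{1/2}.
$$

For $\mathbf h\in(0,\infty)^N$, let $\mathbf T^{\mathbf h}$ have entries $t_{u\to v}h_v/h_u$. We call $\mathbf T$ and $\mathbf T^{\mathbf h}$ (diagonally) *similar*, and set

$$
\kappa_{nm}=\sup\{h_n/h_m:\ \mathbf T,\mathbf T^{\mathbf h}\in\mathcal T\},\qquad \rho_{nm}=\frac{\kappa_{nm}-1}{\kappa_{nm}+1}.
$$

For a walk $\pi$, let $\phi_\pi(\mathbf T)$ be the product of the $t_a$ along it. Let $\mathcal P_{nm}$ be the span of these monomials over all walks from $m$ to $n$, including the empty walk if $m=n$. For each such walk,

$$
\phi_\pi(\mathbf T^{\mathbf h})=(h_n/h_m)\,\phi_\pi(\mathbf T). \tag{2}
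$$

Hence $1\le\kappa_{nm}<\infty$. Let $\mathcal Q$ be the algebra generated by the constants and the monomials of closed walks.

**Lemma 1.** *The weight $Z_{nm}$ is a linear combination of products $e_{a_1,j_1}\cdots e_{a_k,j_k}$, where $(a_1,\dots,a_k)$ is a walk from $m$ to $n$ and $j_1<\dots<j_k$. In particular, $A_{nm}\in\mathcal P_{nm}$.*

*Proof.* By induction on the slots, this holds for every number that a device holds. A reception extends each walk by one link in a later slot, and linear combinations preserve the form. ∎

Conversely, every $g\in\mathcal P_{nm}$ can be realized. A *stage* is a block of slots in which the same packets are repeated and the receivers keep the average. To *forward* a number $Y$ from $m$ to $n$ with gain $g$, relay it along each walk occurring in $g$, with a new stage for every hop, and combine the results. This uses only broadcasts. Device $n$ obtains $\Gamma Y$, where $\Gamma$ is independent of $Y$ and has mean $g(\mathbf T)$. The variance of $\Gamma$ tends to zero uniformly as the stages lengthen.

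**Lemma 2.** *Let $\pi$ be a walk from $m$ to $n$ through all devices. Then $\phi_\pi\mathcal Q$ is spanned by monomials of such walks, and*

$$
\inf_{g\in\phi_\pi\mathcal Q}\ \max_{\mathbf T\in\mathcal T}|g(\mathbf T)-1|\le\rho_{nm}.
$$

*If no two distinct members of $\mathcal T$ are similar, then $\mathcal Q$ and every $\mathcal P_{nm}$ are dense in $C(\mathcal T)$.*

*Proof.* See Appendix A. ∎

Call a continuous matrix function $\mathbf M(\mathbf T)$ *attainable* if memoryless protocols make $\sup_{\mathcal T}\mathbb E\|\mathbf Z-\mathbf M(\mathbf T)\|_F^2$ arbitrarily small.

**Lemma 3.** *Constant diagonal matrices and products of attainable functions are attainable. If $N\ge3$, $m\ne n$, and $g\in\phi_\pi\mathcal Q$ with $\pi$ as in Lemma 2, then $\mathbf I+g\mathbf E_{nm}$ is attainable.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\delta>0$.*

1. *Every linear protocol has $\Delta_{nm}\ge\rho_{nm}$ for all $n,m$.*
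2. *Some broadcast protocol has $\Delta_{nm}\le\rho_{nm}+\delta$ for all $n,m$.*
3. *If $N\ge3$, a memoryless protocol achieves this for any one prescribed $n$ and all $m$. If all $\rho_{nm}$ vanish, a memoryless protocol achieves it for all pairs.*

*Thus the aggregation error can be made uniformly small if and only if no two distinct members of $\mathcal T$ are similar.*

*Proof.* Let $\mathbf T,\mathbf T^{\mathbf h}\in\mathcal T$, $\kappa=h_n/h_m$, and $z=A_{nm}(\mathbf T)/p_m$. By Lemma 1 and (2), both $|z-1|$ and $|\kappa z-1|$ are at most $\Delta_{nm}$. Therefore

$$
\kappa-1=\kappa(1-z)+(\kappa z-1)\le(\kappa+1)\Delta_{nm},
$$

which proves 1).

By Lemma 2, choose $g_{nm}$ with $|g_{nm}-1|\le\rho_{nm}+\delta/2$ on $\mathcal T$, and set $g_{nn}=1$. Forwarding each $p_mx_m$ to each $n$ with gain $g_{nm}$ proves 2).

For 3), scale the value at $n$ by $p_n$, and then apply $\mathbf I+p_mg_{nm}\mathbf E_{nm}$ for every $m\ne n$. By Lemma 3, the product is attainable, and its $n$-th row is $(p_mg_{nm})_m$. If all $\rho_{nm}$ vanish, continue by setting the other values to zero and applying $\mathbf I+g_{vn}\mathbf E_{vn}$ for every $v\ne n$. All the gains can then be taken arbitrarily close to one.

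Finally, since $\mathcal G$ is connected, $\mathbf T^{\mathbf h}=\mathbf T$ holds exactly when $\mathbf h$ is constant. So all $\kappa_{nm}$ equal one exactly when $\mathcal T$ has no two distinct similar members. ∎

**Corollary 1.** *Let $0<\tau<1$. Suppose it is known only that $t_a\in[\tau,1]$ on all links and that the edges of a set $\mathcal E_0$ are reciprocal. Let $d(n,m)$ be the least number of edges outside $\mathcal E_0$ on a path from $m$ to $n$. Then*

$$
\rho_{nm}=\frac{1-\tau^{d(n,m)}}{1+\tau^{d(n,m)}}. \tag{3}
$$

*The floor vanishes if and only if $\mathcal E_0$ contains a spanning tree.*

*Proof.* If $\mathbf T,\mathbf T^{\mathbf h}\in\mathcal T$, then $h_u=h_v$ across $\mathcal E_0$, and $h_v/h_u\le1/\tau$ across every other edge. Hence $\kappa_{nm}\le\tau^{-d(n,m)}$. For equality, take $h_u=\tau^{-d(u,m)}$, with $t_{u\to v}=\tau$ if $h_v>h_u$ and $t_{u\to v}=1$ otherwise. ∎

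**Corollary 2.** *Let each $F_n$ be $\mu$-strongly convex and $L$-smooth. In each round, let the devices take one gradient step of size $0<\eta\le1/L$. If the floor vanishes, preset aggregation protocols make all local models converge in mean square to the minimizer $\boldsymbol\omega^*$ of $F$. The channel may change within $\mathcal T$ between rounds.*

*Proof.* In round $i$, use a protocol with all $\Delta_{nm}\le\delta_i$, where $\delta_i\to0$. Let $r_i$ be the largest root-mean-square distance of a local model from $\boldsymbol\omega^*$ at the start of that round.

The gradient step contracts distances by $1-\eta\mu$. The points $\mathbf y_m=\boldsymbol\omega^*-\eta\nabla F_m(\boldsymbol\omega^*)$ have weighted average $\boldsymbol\omega^*$. Independence and Minkowski's inequality give

$$
r_{i+1}\le(1-\eta\mu)r_i+\delta_i\big(r_i+\max_m\|\mathbf y_m\|\big).
$$

Hence $r_i\to0$. ∎

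The lower bounds also apply to training. For $F_n(\omega)=\frac12(\omega-x_n)^2$ and zero initialization, an entire run with preset coefficients is a linear protocol, even with local steps, momentum or gradient tracking. Theorem 1-1) and Theorem 2 below then hold with $J$ equal to the total number of slots.

## V. Optimal Aggregation Schedule of D-FL

We now turn to the dependence on $J$. We give a simple protocol, then a lower bound, and then a protocol that meets the bound.

### A. An Explicit Protocol for Reciprocal Links

Let $b_k=\binom{2k}k4^{-k}$, so that $\sum_{k\ge0}b_k(1-y)^k=y^{-1/2}$ for $0<y\le1$. A round trip over a reciprocal link has mean gain $t^2$. Algorithm 1 uses this series to apply the factor $1/t$ without knowing $t$.

> **Algorithm 1: Echo transfer of $y$ from device $u$ to device $v$**
>
> Device $u$ sets $z=y$. Device $v$ sets its output to zero. For $k=0,\dots,K-1$:
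> 1. Device $u$ sends $z$, and device $v$ receives $r$.
> 2. Device $v$ adds $b_kr$ to its output and sends $r$ back.
> 3. Device $u$ subtracts what it receives from $z$.

**Lemma 4.** *On a reciprocal link with delivery probability $t$, the output is $Xy$, where $0\le1-\mathbb EX\le(1-t^2)^K$ and $\operatorname{Var}X\le2$.*

*Proof.* See Appendix C. ∎

**Proposition 2.** *Let $\mathcal T$ consist of reciprocal channels with all $t_a\ge\tau$, and let $\mathcal G$ have a spanning tree of depth $D$. For all positive integers $K$ and $B$, a broadcast protocol with $J=4(N-1)KB$ slots achieves*

$$
\Delta_{nm}^2\le e^{4D/B}-1+4D^2e^{-2K\tau^2}\qquad\text{for all }n,m.
$$

*Proof.* Sum the values $p_mx_m$ up the tree and pass the result back down. Make each transfer by averaging $B$ runs of Algorithm 1. Then $Z_{nm}/p_m$ is a product of at most $2D$ independent factors, each with mean in $[1-e^{-K\tau^2},1]$ and variance at most $2/B$. The product has variance at most $(1+2/B)^{2D}-1$ and bias at most $2De^{-K\tau^2}$. ∎

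Taking $K=\lceil\tau^{-2}\log J\rceil$ gives a mean-square error of order $ND\tau^{-2}\log J/J$ for large $J$.

### B. A Lower Bound for Known Channels

From now on, all $t_a<1$. Replace each directed link $a$ by a resistor of resistance $s_a$. Let $\mathbf G_n$ be the inverse of the Laplacian of this network with row and column $n$ deleted, padded with zeros. Its entries are nonnegative, and $G_n(m,m)$ is the effective resistance between $m$ and $n$. Define

$$
V_n(\mathbf x,\mathbf T)=(\mathbf p\circ\mathbf x)^\dagger\mathbf G_n(\mathbf p\circ\mathbf x),\qquad R_n=\mathbf p^\dagger\mathbf G_n\mathbf p,\qquad \hat R_n=\max_mG_n(m,m).
$$

Thus $R_n$ is the power dissipated when current $p_m$ enters at each device $m$ and all current leaves at $n$. By nonnegativity, $R_n$ is the maximum of $V_n$ over $\|\mathbf x\|_\infty\le1$, reached at $\mathbf x=\mathbf 1$.

**Theorem 2.** *Every linear protocol with $J$ slots, even one designed for $\mathbf T$, satisfies*

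$$
\max_{\|\mathbf x\|_\infty\le1}\mathrm{MSE}_n(\mathbf x,\mathbf T)\ \ge\ \frac{R_n}{\big(\sqrt J+\hat R_n^{1/2}\big)^2}. \tag{4}
$$

*If a sequence of protocols has $\mathrm{MSE}_n(\mathbf x,\mathbf T)\to0$ for all $\mathbf x$, then for all $\mathbf x$,*

$$
\liminf_{J\to\infty}J\,\mathrm{MSE}_n(\mathbf x,\mathbf T)\ge V_n(\mathbf x,\mathbf T). \tag{5}
$$

*Proof.* Write $e_{a,j}=t_a(1+\xi_{a,j})$. The $\xi_{a,j}$ are independent and centered, with variances $s_a$. By Lemma 1, $w_n$ is multilinear in them. Let $f_{a,j}$ be the coefficient of $\xi_{a,j}$, and let $f_a=\sum_jf_{a,j}$. Distinct monomials are orthogonal, so

$$
\operatorname{Var}w_n\ge\sum_{a,j}s_af_{a,j}^2\ge\frac1J\sum_as_af_a^2 .
$$

A term of $w_n$ contributes to $f_a$ its mean times the number of times its walk uses $a$. That is,

$$
f_a=\sum_mx_m\,t_a\frac{\partial A_{nm}}{\partial t_a}. \tag{6}
$$

Put $z_m=A_{nm}x_m$ and $\boldsymbol\varphi=\mathbf G_n\mathbf z$, so that $\varphi_n=0$. Telescoping along each walk gives the first equality below, and the definition of $\mathbf G_n$ gives the others:

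$$
\sum_{a=(u\to v)}f_a(\varphi_u-\varphi_v)=\sum_m\varphi_mz_m=\mathbf z^\dagger\mathbf G_n\mathbf z=\sum_{a=(u\to v)}\frac{(\varphi_u-\varphi_v)^2}{s_a}.
$$

By the Cauchy–Schwarz inequality, $\sum_as_af_a^2\ge\mathbf z^\dagger\mathbf G_n\mathbf z$. Hence

$$
J\operatorname{Var}w_n\ge\mathbf z^\dagger\mathbf G_n\mathbf z. \tag{7}
$$

If the error vanishes for all inputs, then $A_{nm}\to p_m$, and (5) follows.

Let $\Phi$ be the left side of (4). The worst-case bias gives $\sum_m|A_{nm}-p_m|\le\sqrt\Phi$. The seminorm $(\mathbf y^\dagger\mathbf G_n\mathbf y)^{1/2}$ is at most $\hat R_n^{1/2}\|\mathbf y\|_1$. So (7) at $\mathbf x=\mathbf 1$ yields $\sqrt{J\Phi}\ge R_n^{1/2}-(\hat R_n\Phi)^{1/2}$, which is (4). ∎

### C. Attaining the Bound Without Channel Knowledge

Equality in this proof requires the $f_a$ to be electrical currents, each spread evenly over the slots. The currents depend on the unknown channel. Lemma 5 produces them, and Lemma 6 moves them into a single stage that can be given almost all the slots.

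Fix $\tau\in(0,\frac12)$, and let $\mathcal T_\tau$ be the set of reciprocal channels with entries in $[\tau,1-\tau]$. No two of them are similar, so the density statement of Lemma 2 applies. For $a=(u\to v)$, let

$$
\theta_a^{nm}(\mathbf T)=\frac{G_n(u,m)-G_n(v,m)}{s_a},\qquad \theta_a^n(\mathbf x)=\sum_mp_mx_m\theta_a^{nm}.
$$

Then $\theta^{nm}$ is the unit current from $m$ to $n$, and $\sum_as_a\theta_a^n(\mathbf x)^2=V_n(\mathbf x,\mathbf T)$. In derivatives, the two directions of an edge remain separate variables.

**Lemma 5.** *For all $n,m$ and $\delta>0$, there is $H_{nm}\in\mathcal P_{nm}$ with the following properties on $\mathcal T_\tau$.*

1. *For every link $a$, $|t_a\,\partial H_{nm}/\partial t_a-\theta_a^{nm}|\le\delta$.*
2. *For all large $J'$, a broadcast protocol with $J'$ slots, independent of $\mathbf T$, estimates $(1-H_{nm}(\mathbf T))x_m$ at device $n$ with mean-square error at most $\delta^2x_m^2/J'$.*

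*Proof.* See Appendix D. ∎

Consider a protocol made of finitely many stages. Write the average gain of link $a$ in stage $k$ as $t_a(1+\xi_{a,k})$. Every number $Y$ in the protocol is multilinear in the $\xi_{a,k}$, with constant term $\mathbb EY$ and coefficients that do not depend on the stage lengths. Denote its part of degree one by

$$
[Y]=\sum_{a,k}f_{a,k}(\mathbf T,\mathbf x)\,\xi_{a,k}.
$$

The *size* of such an expression is $\sum_{a,k}\sup|f_{a,k}|$, with suprema over $\mathbf T\in\mathcal T_\tau$ and $\|\mathbf x\|_\infty\le1$.

Suppose stage $k$ has $\lfloor\nu_kJ\rfloor$ slots, with $\nu_k>0$. Then $\operatorname{Var}\xi_{a,k}=s_a/\lfloor\nu_kJ\rfloor$, and the monomials of higher degree have variance $O(J^{-2})$. Therefore, uniformly over the same set,

$$
J\operatorname{Var}Y\ \longrightarrow\ \sum_{a,k}s_af_{a,k}^2/\nu_k. \tag{8}
$$

**Lemma 6.** *Let $y_1,\dots,y_N$ be a basis of the linear forms in $\mathbf x$. Let $Y_1,\dots,Y_r$ be numbers sent over link $a$ in stages $k_1,\dots,k_r$, not necessarily distinct, with $\mathbb EY_i=\sum_mz_{im}(\mathbf T)y_m$. Let $\lambda_1,\dots,\lambda_r\in C(\mathcal T_\tau)$, $n\in\mathcal V$, and $\delta>0$. One can append broadcast stages, among them $k_1',\dots,k_N'$, after which device $n$ holds a number $W$ with $\mathbb EW=0$ identically and*

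$$
[W]=\sum_i\lambda_i\,\mathbb E(Y_i)\,\xi_{a,k_i}-\sum_m\Big(\sum_i\lambda_iz_{im}\Big)y_m\,\xi_{a,k_m'}+\Xi, \tag{9}
$$

*where $\Xi$ has size at most $\delta$. The appended stages do not depend on $\mathbf T$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *Consider either of the following cases:*

- *(i) each link carries its own packet of two numbers per slot, and $\mathcal U=\mathbb R^N$;*
- *(ii) the protocols are broadcast, and $\mathcal U=\mathbb R\mathbf 1$.*

*There is a sequence of linear protocols, depending only on $\mathcal G$, $\mathbf p$ and $J$, with the following property. For every reciprocal $\mathbf T\in(0,1)^{\mathcal A}$ and every device $n$, the error tends to zero for all inputs, and*

$$
\lim_{J\to\infty}J\,\mathrm{MSE}_n(\mathbf x,\mathbf T)=V_n(\mathbf x,\mathbf T)\qquad\text{for all }\mathbf x\in\mathcal U. \tag{10}
$$

*In case (i), the optimal worst-case error over $\|\mathbf x\|_\infty\le1$ is therefore $(1+o(1))R_n/J$, with or without knowledge of $\mathbf T$.*

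*Proof.* Fix $\tau$ and $\delta\in(0,\frac14)$. Let $\mathbf T\in\mathcal T_\tau$ and $\|\mathbf x\|_\infty\le1$. The constants in $O(\delta)$ depend only on $\mathcal G$ and $\tau$.

*Step 1: Base stages.* Forward each $p_mx_m$ to each $n$ with gain $H_{nm}$, and let $w_n^0$ be the sum obtained at $n$. Suppose stage $k$ relays $Y_k$ over link $a$. The coefficient of $\xi_{a,k}$ in $w_n^0$ has the form $g_{nk}(\mathbf T)\,\mathbb EY_k$ with $g_{nk}$ a polynomial. By the computation in (6) and Lemma 5, the sum $f_a^n$ of these coefficients over the stages using $a$ is within $\delta$ of $\theta_a^n(\mathbf x)$.

*Step 2: Main stage.* On $\mathcal U$, the currents factor as $\theta_a^n(\mathbf x)=\langle\boldsymbol\gamma_a^n(\mathbf T),\boldsymbol\ell_a(\mathbf T,\mathbf x)\rangle$, with $\boldsymbol\ell_a$ independent of $n$.

- In case (i), superposition gives $\theta^{nm}=\theta^{1m}+\theta^{n1}$. Take $\boldsymbol\ell_a=(\theta_a^1(\mathbf x),\bar x)$ and $\boldsymbol\gamma_a^n=(1,\theta_a^{n1})$.
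- In case (ii), take $\boldsymbol\ell_a=\bar x$ and $\boldsymbol\gamma_a^n=\theta_a^n(\mathbf 1)$.

By density and forwarding, the sender of $a$ can obtain a packet $\mathbf Y_a^*$ whose mean is within $\delta$ of $\boldsymbol\ell_a$. In case (ii), it uses the same packet on all its links. All these packets are sent simultaneously in one stage, labeled $*$.

*Step 3: Relocation.* Take $y_m=x_m$ in case (i). In case (ii), take $y_1=x_1$ and $y_m=x_m-x_1$ for $m>1$. For each pair $(n,a)$, apply Lemma 6 to the numbers $Y_k$ relayed over $a$ in Step 1, with multipliers $-g_{nk}$, together with the entries of $\mathbf Y_a^*$, with multipliers $\boldsymbol\gamma_a^n$. Add the resulting numbers $W$ to $w_n^0$, and call the sum $w_n^1$. Its mean is still $\sum_mp_mH_{nm}x_m$ for every input.

Summed over $a$, the first term of (9) cancels $[w_n^0]$. On $\mathcal U$, it also gives $\xi_{a,*}$ the coefficient $\theta_a^n(\mathbf x)+O(\delta)$.

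In the second term of (9), the factors $\sum_i\lambda_iz_{im}$ are the coordinates of the linear form

$$
\Lambda=\langle\boldsymbol\gamma_a^n,\mathbb E\mathbf Y_a^*\rangle-f_a^n,
$$

which is $O(\delta)$ on $\mathcal U$. In case (i), all its coordinates are thus $O(\delta)$. In case (ii), the first coordinate is $\Lambda(\mathbf 1)=O(\delta)$, and $y_2,\dots,y_N$ vanish on $\mathcal U$. With inputs restricted to $\mathcal U$, we obtain

$$
[w_n^1]=\sum_a\theta_a^n(\mathbf x)\,\xi_{a,*}+\text{an expression of size }O(\delta).
$$

*Step 4: Slot allocation.* For each stage $k\ne *$, choose $\beta_k>0$ that bounds $\sum_a|f_{a,k}|$ on $\mathcal U$ for every $w_n^1$. By Step 3, we can arrange $\beta=\sum_k\beta_k=O(\delta)$. Set $\nu_k=\delta\beta_k/\beta$ and $\nu_*=1-2\delta$. In (8), the main stage contributes $V_n+O(\delta)$. The other stages contribute at most $(\max_as_a)\beta^2/\delta=O(\delta)$.

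At least $\delta J$ slots remain. Give $J'=\lfloor\delta J/N^2\rfloor$ of them to each pair $(n,m)$, run the protocol of Lemma 5-2), and add $p_m$ times its output to $w_n^1$. This correction is independent of $w_n^1$. It estimates $\bar x-\mathbb Ew_n^1$ with mean-square error at most $\delta^2/J'$. Hence, uniformly on $\mathcal T_\tau$ and $\|\mathbf x\|_\infty\le1$,

$$
J\,\mathrm{MSE}_n\le V_n+O(\delta)+o(1)\quad\text{on }\mathcal U. \tag{11}
$$

By (8), $J\,\mathrm{MSE}_n$ also stays uniformly bounded for inputs outside $\mathcal U$.

*Step 5: Removing $\tau$ and $\delta$.* For $i=1,2,\dots$, take $\tau=1/(i+2)$ and choose $\delta$ so that the $O(\delta)$ term in (11) is at most $1/i$. Choose increasing thresholds $J_i$ beyond which both the $o(1)$ term and the error over the unit cube are at most $1/i$. Use the $i$-th construction when $J_i\le J<J_{i+1}$. This gives the upper bounds, and Theorem 2 gives the matching lower bounds. ∎

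Case (ii) is stable under small disagreements between the local models. For fixed $\tau$ and $\delta$, linearity and Minkowski's inequality give a constant $C_{\tau,\delta}$ with

$$
\limsup_{J\to\infty}\sqrt{J\,\mathrm{MSE}_n}\le|\bar x|\sqrt{R_n+O(\delta)}+C_{\tau,\delta}\|\mathbf x-\bar x\mathbf 1\|_\infty .
$$

Theorem 3 identifies a limit. Its protocols use much memory, and we give no bound on how large $J$ must be. Proposition 2 is the statement for finite $J$.

## VI. Numerical Examples

The values below are computed from the formulas. No training experiments were run.

*Error floor.* Suppose every link loses at most 10% of its packets. If reciprocity cannot be assumed, (3) gives unavoidable weight errors of 5.3%, 15.7% and 25.7% at distances one, three and five. With reciprocity, the floor is zero.

*Echo transfer.* At $t=0.9$, Algorithm 1 has mean gain 0.9, 0.9855, 0.9977 and 0.9996 for $K=1,2,3,4$.

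*Optimal constant.* Let $p_m=1/N$ and $s_a=s$. Then

$$
R_n=\frac{(N^2-1)s}{24N}\ \text{ on a ring},\qquad R_n=\frac{(N-1)s}{2N^2}\ \text{ on a complete graph}.
$$

On the complete graph, a natural channel-aware scheme broadcasts each model $J$ times and divides by the delivery probability. Its error at $\mathbf x=\mathbf 1$ is $(N-1)s/(N^2J)$. The broadcast protocol of Theorem 3 asymptotically halves this error without knowing that probability.

## VII. Conclusion

We have characterized the channel knowledge that linear aggregation requires. Diagonal similarity between possible channels is the only source of an error floor, and reciprocity on a spanning tree rules it out. When all links are reciprocal and packets carry two numbers, the optimal worst-case error is asymptotically $R_n/J$, whether or not the loss rates are known. The finite optimal $J$ found in [1] thus reflects the choice of consensus matrix. The optimal constant for single-number broadcasts with widely differing local models remains open, as does the cost of unknown loss rates at moderate $J$.

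## Appendix

### A. Proof of Lemma 2

Since $\pi$ visits every device, any closed walk can be spliced into it. This proves the first assertion.

Let $\chi(\mathbf T)$ list the monomials of all simple directed cycles, including those of length two. Suppose $\chi(\mathbf T)=\chi(\mathbf T')$. Then every closed walk has the same monomial under both channels. For a walk $\sigma$ from device $1$ to $v$, the ratio $h_v=\phi_\sigma(\mathbf T')/\phi_\sigma(\mathbf T)$ depends only on $v$, as one sees by closing $\sigma$ with a fixed return walk. Extending $\sigma$ by one link gives $\mathbf T'=\mathbf T^{\mathbf h}$.

Fix $z\in\chi(\mathcal T)$. The members of the compact set $\{\mathbf T\in\mathcal T:\chi(\mathbf T)=z\}$ are similar. By (2), the extreme values of $\phi_\pi$ on this set satisfy $\phi_{\max}/\phi_{\min}\le\kappa_{nm}$. So $c_z=2/(\phi_{\max}+\phi_{\min})$ gives $|c_z\phi_\pi-1|\le\rho_{nm}$ there.

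Let $\delta>0$. The subset of $\mathcal T$ where $|c_z\phi_\pi-1|\ge\rho_{nm}+\delta$ is compact, and its image under $\chi$ misses a neighborhood of $z$. Combine the constants $c_z$ by a finite partition of unity subordinate to these neighborhoods. By convexity, the resulting continuous function $c$ satisfies $|c(\chi)\phi_\pi-1|<\rho_{nm}+\delta$ on $\mathcal T$. Approximating $c$ by polynomials proves the inequality.

If $\mathcal T$ has no two distinct similar members, then $\mathcal Q$ separates its points and is dense by the Stone–Weierstrass theorem. Since $\phi_\pi>0$, the subspace $\phi_\pi\mathcal Q\subset\mathcal P_{nm}$ is dense too. ∎

### B. Proof of Lemma 3

A diagonal matrix takes one slot and no communication. For products, run two protocols in succession and write

$$
\mathbf Z_2\mathbf Z_1-\mathbf M_2\mathbf M_1=(\mathbf Z_2-\mathbf M_2)\mathbf Z_1+\mathbf M_2(\mathbf Z_1-\mathbf M_1).
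$$

Both terms are small in mean square, by independence and boundedness.

Call a walk with distinct endpoints *good* if it is a single link or visits at least three devices. We show by induction on length that $\mathbf I+c\phi_\sigma\mathbf E_{nm}$ is attainable for every good walk $\sigma$ from $m$ to $n$ and every real $c$.

For a single link, use the consensus matrix $\mathbf I+(c/B)\mathbf E_{nm}$ for $B$ slots. The result is $\mathbf I+c\bar e\,\mathbf E_{nm}$, where $\bar e$ is the empirical delivery rate. Let $B\to\infty$.

A longer good walk $(v_0,\dots,v_k)$ splits into two good walks at a device $v\notin\{m,n\}$. To see this, let $i$ be the first index with $v_i\notin\{m,n\}$. The part up to $v_i$ is good, because either $i=1$ or $v_1=n$. If the remaining part is not good, it alternates between $v_i$ and $n$ for at least three links. In that case, split at $v_{k-1}=v_i$ instead.

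For distinct $n,v,m$,

$$
(\mathbf I+f\mathbf E_{nv})(\mathbf I+g\mathbf E_{vm})(\mathbf I-f\mathbf E_{nv})(\mathbf I-g\mathbf E_{vm})=\mathbf I+fg\,\mathbf E_{nm}.
$$

This completes the induction. Linear combinations follow from $(\mathbf I+f\mathbf E_{nm})(\mathbf I+g\mathbf E_{nm})=\mathbf I+(f+g)\mathbf E_{nm}$. For $N\ge3$, all the walks spanning $\phi_\pi\mathcal Q$ are good. ∎

### C. Proof of Lemma 4

Let $e_k$ and $e_k'$ indicate delivery in the two directions at iteration $k$, and let $q=1-t^2$. Then $X=\sum_{k<K}b_kI_k$, where $I_k=e_k\prod_{i<k}(1-e_ie_i')$. We have

$$
\mathbb EI_k=tq^k,\qquad \mathbb EI_kI_l=t^2(1-t)q^{l-1}\quad(k<l).
$$

Since $t\sum_kb_kq^k=1$ and $b_k$ decreases, $1-\mathbb EX=t\sum_{k\ge K}b_kq^k\in[0,q^K]$.

Induction on $l$ gives $\sum_{k<l}b_k=2lb_l$ and $b_l^2\le1/(3l+1)$. Thus

$$
\mathbb EX^2\le\mathbb EX+4t^2(1-t)\sum_{l\ge1}lb_l^2q^{l-1}\le\mathbb EX+\tfrac43 .
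$$

It follows that $\operatorname{Var}X\le\frac14+\frac43<2$. ∎

### D. Proof of Lemma 5

Take $H_{nn}=1$. For $m\ne n$, fix a simple path $\pi$ from $m$ to $n$. For a simple path or cycle $\sigma$, let $\sigma^-$ be its reverse. Let $\iota^\sigma_a$ equal $1$ on the links of $\sigma$, $-1$ on those of $\sigma^-$, and $0$ elsewhere. Put

$$
H^{(d)}=\phi_\pi\sum_{k<d}b_k(1-\phi_\pi\phi_{\pi^-})^k\in\mathcal P_{nm}.
$$

As $d\to\infty$, this polynomial and its first derivatives converge to $(\phi_\pi/\phi_{\pi^-})^{1/2}$ and its derivatives, uniformly on $\mathcal T_\tau$. Hence $H^{(d)}\to1$ and $t_a\,\partial H^{(d)}/\partial t_a\to\frac12\iota_a^\pi$ there.

*Property 1).* On $\mathcal T_\tau$, both $\theta^{nm}$ and $\frac12\iota^\pi$ are unit flows from $m$ to $n$ that change sign when a link is reversed. Their difference is therefore $\sum_\sigma c_\sigma(\mathbf T)\iota^\sigma$, summed over a cycle basis of $\mathcal G$, with continuous $c_\sigma$.

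Let $\pi'$ be a walk from $m$ to $n$ through all devices. By Lemma 2, choose $q_\sigma\in\mathcal Q$ with $q_\sigma\phi_{\pi'}\phi_\sigma$ uniformly close to $c_\sigma$. Set

$$
H_{nm}=H^{(d)}+\sum_\sigma q_\sigma\phi_{\pi'}(\phi_\sigma-\phi_{\sigma^-})\in\mathcal P_{nm}.
$$

The added sum vanishes on $\mathcal T_\tau$. Applying $t_a\partial/\partial t_a$ to it gives $\sum_\sigma q_\sigma\phi_{\pi'}\phi_\sigma\iota_a^\sigma$ there. This proves 1) for all large $d$.

*Property 2).* On $\mathcal T_\tau$,

$$
1-H_{nm}=\sum_{k\ge d}b_k\phi_\pi(1-\phi_\pi^2)^k .
$$

In a *trial of order $k$*, device $m$ starts with a copy of $x_m$. It sends its current copy on $k$ successive round trips along $\pi$, each time subtracting what returns. It then sends the copy once to $n$. With one slot per hop, this takes at most $2N(k+1)$ slots. It delivers $x_m$ times a Bernoulli variable of mean $\phi_\pi(1-\phi_\pi^2)^k\le q^k$, where $q=1-\tau^{2N}$.

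Let $B=J'/(4N)$. For each $k\ge d$, average $\lfloor B/(k+1)^3\rfloor$ independent trials and weight the result by $b_k$. Omit the orders that receive no trial. This uses at most $2NB\sum_k(k+1)^{-2}\le J'$ slots.

Put $\epsilon_d=\sum_{k\ge d}(k+1)^3q^k$. For $x_m=1$, the variance of the estimate is at most $2\epsilon_d/B$. The omitted orders have $(k+1)^3>B$, so the bias is at most $\epsilon_d/B$. For large $J'$, the mean-square error is at most $12N\epsilon_d/J'$. Choose $d$ large enough that also $12N\epsilon_d\le\delta^2$. ∎

### E. Proof of Lemma 6

Let $a=(u\to v)$. Device $u$ will resend each $Y_i$ as a combination of reference numbers and small remainders. Which combination has small remainders depends on $\mathbf T$. So all candidates are sent, and the forwarding gains select among them.

Fix $\varepsilon\in(0,1)$. Constants in $O(\varepsilon)$ may depend on the data of the lemma, but not on $\varepsilon$.

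*Cells.* Let $\zeta(z)$ be the distance from $z$ to $2\varepsilon\mathbb Z$, so that $0\le\zeta\le\varepsilon$. On the interval $I_l=[l\varepsilon,(l+1)\varepsilon]$,

$$
z=c_l+(-1)^l\zeta(z), \tag{12}
$$

where $c_l$ is the endpoint of $I_l$ in $2\varepsilon\mathbb Z$. For $i\le r$ and $\mathbf l\in\mathbb Z^N$, define the cell

$$
\mathcal T_{i\mathbf l}=\{\mathbf T\in\mathcal T_\tau:\ z_{im}(\mathbf T)\in I_{l_m}\text{ for all }m\}.
$$

Keep only the nonempty cells, and let $Q$ be their total number. For each $i$, they cover $\mathcal T_\tau$.

*New messages.* By density and forwarding, device $u$ can obtain numbers $X_m$ and $S_{im}$ whose means approximate $y_m$ and $\zeta(z_{im}(\mathbf T))y_m$ as closely as desired. For each cell, it computes

$$
D_{i\mathbf l}=Y_i-\sum_m\big(c_{l_m}X_m+(-1)^{l_m}S_{im}\big). \tag{13}
$$

If the means were exact, (12) would give $\mathbb ED_{i\mathbf l}=0$ on $\mathcal T_{i\mathbf l}$. Choose the approximations accurate to within $\varepsilon$, and so accurate that on each cell

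$$
\max_{\|\mathbf x\|_\infty\le1}|\mathbb ED_{i\mathbf l}|<\varepsilon/Q,\qquad |c_{l_m}-z_{im}|<2\varepsilon\ \text{ for all }m. \tag{14}
$$

The second inequality is automatic. By continuity, (14) holds on a neighborhood of the cell. For each $i$, take a partition of unity $(\psi_{i\mathbf l})_{\mathbf l}$ on $\mathcal T_\tau$ subordinate to these neighborhoods.

*Checks.* Device $u$ broadcasts each $X_m$, $S_{im}$ and $D_{i\mathbf l}$ in a stage of its own, using stage $k_m'$ for $X_m$. A number $Y$ sent over $a$ reaches $v$ as $\hat Y=t_a(1+\xi_Y)Y$, where $\xi_Y$ is the variable of link $a$ in that stage. Device $v$ forms

$$
P_{i\mathbf l}=\hat Y_i-\hat D_{i\mathbf l}-\sum_m\big(c_{l_m}\hat X_m+(-1)^{l_m}\hat S_{im}\big).
$$

By (13),

$$
P_{i\mathbf l}=t_a\Big(Y_i\xi_{Y_i}-D_{i\mathbf l}\xi_{D_{i\mathbf l}}-\sum_m\big(c_{l_m}X_m\xi_{X_m}+(-1)^{l_m}S_{im}\xi_{S_{im}}\big)\Big).
$$

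Each $\xi$ is independent of the number it multiplies. Hence $\mathbb EP_{i\mathbf l}=0$, and $[P_{i\mathbf l}]$ is obtained by replacing those numbers with their means.

*Forwarding.* Forward each $P_{i\mathbf l}$ to $n$ with a gain $g_{i\mathbf l}\in\mathcal P_{nv}$, and let $W$ be the sum. The $P_{i\mathbf l}$ have no constant term, so $\mathbb EW=0$ and $[W]=\sum_{i,\mathbf l}g_{i\mathbf l}[P_{i\mathbf l}]$. If $g_{i\mathbf l}$ were equal to $\lambda_i\psi_{i\mathbf l}/t_a$, this sum would consist of the following terms.

- The terms in $\xi_{Y_i}$ would give the first sum in (9) exactly.
- By (14), the coefficient of $\xi_{X_m}$ would be $-\sum_i\lambda_i\sum_{\mathbf l}\psi_{i\mathbf l}c_{l_m}\mathbb EX_m=-\sum_i\lambda_iz_{im}y_m+O(\varepsilon)$.
- Each of the $rN$ variables $\xi_{S_{im}}$ would have coefficient $O(\varepsilon)$, since $\zeta\le\varepsilon$.
- Each of the $Q$ variables $\xi_{D_{i\mathbf l}}$ would have coefficient $O(\varepsilon/Q)$, by (14).

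Thus (9) would hold with a remainder of size $O(\varepsilon)$. Choose $\varepsilon$ so that this size is at most $\delta/2$. There are finitely many $[P_{i\mathbf l}]$, each of finite size. By density, we can choose the $g_{i\mathbf l}$ so close to $\lambda_i\psi_{i\mathbf l}/t_a$ that the size grows by at most $\delta/2$. ∎

## References

[1] W. Li, T. Lv, W. Ni, J. Zhao, E. Hossain, and H. V. Poor, "Decentralized federated learning over imperfect communication channels," arXiv:2405.12894, 2024.

[2] W. Li, T. Lv, W. Ni, J. Zhao, E. Hossain, and H. V. Poor, "Route-and-aggregate decentralized federated learning under communication errors," arXiv:2503.22186, 2025.

[3] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, 2009.

[4] C. A. S. Hewa Kaluannakkage and R. Buyya, "Asynchronous decentralized federated learning over lossy wireless links via reception- and age-aware aggregation," arXiv:2606.10774, 2026.

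[5] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, 2016.

[6] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[7] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," arXiv:0805.0438, 2008.

[8] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," arXiv:2211.10777, 2022.

[9] T. Charalambous, Z. Chen, and C. N. Hadjicostis, "Distributed average consensus in wireless multi-agent systems with over-the-air aggregation," arXiv:2507.22648, 2025.

[10] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, 2007.

[11] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, 1992.

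[12] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, 2009.

[13] L. P. Withers, R. M. Taylor, and D. M. Warme, "Echo-MIMO: A two-way channel training method for matched cooperative beamforming," *IEEE Trans. Signal Process.*, 2008.

[14] G. M. Engel and H. Schneider, "Cyclic and diagonal products on a matrix," *Linear Algebra Appl.*, 1973.

[15] S. Machado, "On Bishop's generalization of the Weierstrass–Stone theorem," *Indag. Math.*, 1977.

[16] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, 1992.

[17] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.
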